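# Can a cluster-based probability model converge with its spread parameter held fixed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster-based probability model of Popat and Picard fits one separable Gaussian kernel to each cell of a partition, and widens all kernels by a common factor $\gamma$ to reduce the ripple between them. We ask whether a suitable nearest-neighbor partition can remove the ripple altogether while $\gamma$ stays fixed. We consider continuous densities on a cube, exact cell statistics, and cell diameters tending to zero. In every dimension $d\ge2$ and for every $\gamma\ge50$, there are nearest-neighbor partitions along which the model converges in relative entropy. No fixed $\gamma$ achieves this in one dimension, or with convex cells of bounded aspect ratio in any dimension. For arbitrary nearest-neighbor partitions, $\gamma$ must exceed one by a margin depending on $d$. The construction uses thin cells, and rests on controlling the heat equation with nonnegative sources.

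## 1 Introduction

A probabilistic model used for compression pays for its errors at every scale. If the estimated density is too high at the center of each cell and too low at its edges, the resulting cost in bits need not shrink when the cells do.

Popat and Picard [1] met this effect in their cluster-based model. They showed that equal intervals on the line give a center-to-edge density ratio of $2.25$, and that the ratio approaches one as a spread parameter $\gamma$ grows. Their experiments used values of $\gamma$ between $1.0$ and $1.5$, and they remarked that the best value depends on the partition. Their convergence theorem concerns the probability of a fixed set, which does not detect the ripple.

This paper asks whether the ripple is a defect of the model or only of the partition. The weight, position and width of every kernel are dictated by its cell, so once $\gamma$ is fixed, the partition is the only freedom left.

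For continuous densities on a cube, the answer depends on the dimension. On the line, no sequence of increasingly fine interval partitions removes the ripple. The same holds in every dimension for convex cells of bounded aspect ratio, which include the optimal $k$-means cells of a strictly positive density. Yet in two or more dimensions, nearest-neighbor partitions with thin cells remove it completely for every fixed $\gamma\ge50$. Some widening is indispensable: nearest-neighbor partitions cannot succeed with $\gamma\le1$.

### 1.1 Terms and notation

Let $Q=[0,1]^d$. Throughout, $f$ is a probability density that is continuous on $Q$ and zero outside it. The volume of a set $U$ is $|U|$. For a finite partition $\mathcal U=\{U_m\}$ of $Q$, the largest cell diameter is $\mathrm{Diam}(\mathcal U)$. A *nearest-neighbor* partition assigns each point to the closest of finitely many distinct *generators* in $Q$. A cell of diameter $\ell$ is *$K$-fat* if its volume is at least $\ell^d/K$.

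Let $w_m$ be the probability of $U_m$, and let $\mu_{m,i}$ and $\sigma^2_{m,i}$ be the conditional mean and variance of $x_i$ in that cell. Cells of probability zero are omitted. Writing $\varphi_v$ for the centered Gaussian density of variance $v$, the model is

$$
\tilde f(x)=\sum_m w_mk_m(x),\qquad k_m(x)=\prod_{i=1}^d\varphi_{\gamma^2\sigma_{m,i}^2}(x_i-\mu_{m,i}).\tag{1.1}
$$

This is the estimate of [1] in the limit of an infinite learning sample. As in [1], that limit is taken before the partition is refined.

The relative entropy is $D(f\|\tilde f)=\int f\ln(f/\tilde f)$. By Pinsker's inequality it is at least $\frac12\|f-\tilde f\|_1^2$. We say that $\gamma$ *suffices* for $f$ if $D(f\|\tilde f)\to0$ along some sequence of nearest-neighbor partitions with $\mathrm{Diam}\to0$.

### 1.2 Histograms, kernel estimates, and ripple

Histograms on data-dependent partitions [2] and variable kernel estimates [3] are consistent under broad conditions. Gaussian mixtures with freely chosen parameters approximate large classes of densities in relative entropy [4, 5]. None of these results ties the kernels to the cells as (1.1) does.

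For identical Gaussians on a lattice, the ripple is well understood. It is called the saturation error in approximation theory [6] and the flatness factor in coding theory [7]. It becomes small as the kernels widen, but Poisson summation shows that it never vanishes. Scattered centers and variable widths are treated in [8, 9], with coefficients chosen by the designer. Here no coefficient can be adjusted. We know of no earlier result giving convergence of (1.1) in relative entropy at fixed $\gamma$, or excluding it for irregular partitions.

## 2 Estimation with a fixed spread parameter

For a family $\mathcal T$ of convex bodies with disjoint interiors, put

$$
F_{\mathcal T}(x)=\sum_{U\in\mathcal T}|U|\,k_U(x),
$$

where $k_U$ is the kernel fitted to the uniform distribution on $U$. When a periodic tiling $\mathcal T$ is scaled down, $F_{\mathcal T}$ describes the local ratio $\tilde f/f$. For unit intervals centered at the integers,

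$$
F_{\mathcal T}(x)=1+2\sum_{k\ge1}e^{-\pi^2\gamma^2k^2/6}\cos2\pi kx.\tag{2.1}
$$

We now construct tilings, for $d\ge2$, whose ripple can be adjusted.

### 2.1 Obtaining the partition

Fix a unit vector $n$ with no zero coordinate. Use orthonormal coordinates $(s,y)$, where $s=\langle x,n\rangle$ and $y\in\mathbb R^{d-1}$. The nearest-neighbor cells of the lattice $2\mathbb Z\times(2\Delta\mathbb Z)^{d-1}$ are translates of $[-1,1]\times[-\Delta,\Delta]^{d-1}$. We call them *rods*.

Choose pairs $-1\le a_l<b_l\le1$ for $l=1,\dots,J$. Consider the rod centered at $(2k,2\Delta z)$, where $z_1\equiv l\pmod J$. Cut it into four pieces by the hyperplanes whose equations, relative to its center, are

$$
s=a_ly_1/\Delta,\qquad s=b_ly_1/\Delta.
$$

The resulting tiling is a limit of periodic nearest-neighbor tilings. To see this, let $v,v'$ be normals to the two cuts, and replace the center $c$ of the rod by four generators $c+\theta(\pm v\pm v')$. This resembles the splitting step of the LBG algorithm [10]. For small $\theta$, a point $x$ interior to a piece is closest to the generator whose signs are those of $\langle x-c,v\rangle$ and $\langle x-c,v'\rangle$.

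The cells stay bounded, so their volumes, means and variances converge to those of the pieces as $\theta\to0$. There are finitely many cells per period, and hence $F_{\mathcal T}$ converges uniformly.

### 2.2 Componentwise separability

A thin, tilted cell has a separable kernel that is not thin. As a result, the model averages over many neighboring rods.

For $-1\le a<b\le1$, cut the square $[-1,1]^2$, with coordinates $(s,\eta)$, along the lines $s=a\eta$ and $s=b\eta$. For each piece $P$, let $w_P$ be its fraction of the area, and let $\mu_P,t_P$ be the mean and variance of $s$ on it. Define

$$
\beta=\gamma^2\sum_i n_i^4,\qquad G_v(s)=2\sum_{k\in\mathbb Z}\varphi_v(s-2k),\qquad g_{a,b}(s)=\sum_Pw_PG_{\beta t_P}(s-\mu_P).
$$

Each *profile* $g_{a,b}$ is even, has period $2$, and has mean one.

The corresponding piece of a rod has volume $2(2\Delta)^{d-1}w_P$, centroid $(2k+\mu_P,\,2\Delta z+O(\Delta))$, and coordinate variances $n_i^2t_P+O(\Delta)$. Its kernel covariance therefore tends to the nonsingular matrix $\gamma^2t_P\,\mathrm{diag}(n_i^2)$.

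For fixed $k,l,P$, the sum over $z$ is a Riemann sum for the integral of this Gaussian over $y$. Its limit is $(2w_P/J)\,\varphi_{\beta t_P}(s-2k-\mu_P)$. The kernels and their derivatives have uniform Gaussian decay, so we may sum over $k$ and obtain

$$
F_{\mathcal T}(x)\longrightarrow\frac1J\sum_{l=1}^Jg_{a_l,b_l}(s)\quad\text{uniformly as }\Delta\to0.\tag{2.2}
$$

It remains to find profiles whose average is nearly constant.

### 2.3 Example

Without the nearest-neighbor requirement, flattening is easy. Leave the rods uncut, and slide those with $z_1\equiv l$ a distance $2l/J$ along $n$. The limit in (2.2) becomes an average of $J$ equally spaced translates of $G_{\beta/3}$. This tends uniformly to one as $J\to\infty$, for every $\gamma>0$.

Nearest-neighbor rods cannot be staggered in this way. In Section 2.1 their ends line up, and every piece has $|\mu_P|\le2/3$. A slab around the rod ends thus contains no kernel centers, and must be filled exactly from outside.

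### 2.4 Asymptotic properties

Our main result says that this can be done.

**Proposition 1.** Let $d\ge2$ and $\gamma\ge50$. For every $\epsilon>0$ there is a periodic discrete set $\mathcal Y\subset\mathbb R^d$, depending only on $d,\gamma,\epsilon$, with the following property. The nearest-neighbor partitions generated by $h\mathcal Y\cap Q$ have diameter $O(h)$, and for every continuous density $f$ on $Q$,

$$
\limsup_{h\to0}D(f\|\tilde f)\le\epsilon.
$$

Consequently, $\gamma$ suffices for every such $f$.

The proof is in Appendix A. The next result shows that thin cells are unavoidable. It places no restriction on the relative sizes of different cells.

**Proposition 2.** For every $d\ge1$, $\gamma>0$ and $K\ge1$ there is a $\delta>0$ such that

$$
\liminf\|f-\tilde f\|_1\ge\delta
$$

for every continuous density $f$ on $Q$ and every sequence of partitions into convex $K$-fat cells with $\mathrm{Diam}\to0$.

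The proof is in Appendix B. Every interval is $1$-fat, so no $\gamma$ suffices in one dimension.

Proposition 2 also applies to optimal $k$-means. Suppose that $f$ is strictly positive on $Q$. Gruber [11] proved that there is a constant $C$ such that the generators of every distortion-minimizing $M$-point quantizer are at least $M^{-1/d}/C$ apart, and every point of $Q$ is within $CM^{-1/d}$ of one of them. The cells are therefore uniformly fat, and the model does not converge to $f$ in relative entropy for any fixed $\gamma$.

Finally, the need for $\gamma>1$, observed in [1] for equal intervals, extends to all nearest-neighbor partitions.

**Proposition 3.** For every $d\ge1$ there is a $\delta_d>0$ such that, whenever $0<\gamma\le1+\delta_d$,

$$
\liminf\|f-\tilde f\|_1\ge\delta_d
$$

for every continuous density $f$ on $Q$ and every sequence of nearest-neighbor partitions with $\mathrm{Diam}\to0$.

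The proof is in Appendix C.

## 3 Discussion

### 3.1 Relationship to control of the heat equation

A Gaussian kernel is a point source of heat, observed after a time proportional to its variance. Flattening (2.2) amounts to reaching a constant temperature with nonnegative sources confined to part of a circle. The available time is proportional to $\gamma^2$.

Lohéac, Trélat and Zuazua [12] and Pighin and Zuazua [13] showed that control under a positivity constraint becomes possible after a waiting time. Their targets are themselves sustained by strictly positive controls. Our target is constant and our sources come in linked groups of four, so we argue directly. The proof combines duality, Kaplan's device of testing against a first eigenfunction [14], and the moment method of Fattorini and Russell [15].

Appendix B borrows rescaling and point selection from geometric analysis. Its last step, which isolates an extreme variance, is in the spirit of Teicher's identifiability argument [16].

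### 3.2 Limitations

The constant $50$ is not optimized. At that value the ripple (2.1) is already numerically negligible, so Proposition 1 concerns exact convergence and is not a design recommendation. Its proof gives no bound on the number of kernels, and its generators are not the centroids of their cells.

We do not know the smallest sufficient $\gamma$ for $d\ge2$, or whether $k$-means fixed points with thin cells can succeed. Proposition 1 passes to conditional densities by the chain rule. Propositions 2 and 3 concern only the joint density.

## 4 Conclusions

For continuous densities on a cube, some fixed spread parameter allows the cluster-based model to converge along shrinking nearest-neighbor partitions if and only if $d\ge2$. In those dimensions, the infimum of the sufficient values is strictly greater than $1$ and at most $50$. Convergence requires cells of unbounded aspect ratio. In our construction, such cells average out one another's ripple because their kernels are separable.

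## A Proof of Proposition 1

### A.1 The available pieces

A triangle whose vertices have $s$-coordinates $0,a,b$ has $s$-mean $(a+b)/3$ and $s$-variance $(a^2-ab+b^2)/18$. Put $p=(a+b)/2$ and $q=(b-a)/2$.

Two pieces of the cut square are the triangle with vertices $(0,0),(a,1),(b,1)$ and its reflection through the origin. They have

$$
w_P=q/4,\qquad \mu_P=\pm2p/3,\qquad t_P=(p^2+3q^2)/18.
$$

Each of the other two pieces is, up to reflection, a union of triangles with vertex $s$-coordinates of the form $0,1,c$. Such a triangle has variance $(1-c+c^2)/18\ge1/24$. By the law of total variance, these two pieces have $t_P\ge1/24$.

Every pair $(\mu,t)$ with

$$
|\mu|\le8/15,\qquad 1/27\le t\le1/24\tag{A.1}
$$

is realized by the first triangle. Take $p=3\mu/2$ and $q=\sqrt{(18t-p^2)/3}$. Then $q\ge\sqrt2/15>1/11$. Also $(|p|+q)^2\le\frac43(p^2+3q^2)\le1$, so $a,b\in[-1,1]$.

### A.2 Flattening the profile

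**Lemma 1.** If $\beta\ge2250$, the constant $1$ is a uniform limit of finite averages of the profiles $g_{a,b}$.

*Proof.* Suppose not. Finite averages, with repetition, are dense in the convex hull. The Hahn–Banach theorem therefore gives an even finite signed measure $\nu$ on $\mathbb R/2\mathbb Z$ with $\int g_{a,b}\,d\nu<\int d\nu$ for all $a,b$. Since every profile has mean one, we may subtract a multiple of Lebesgue measure and assume $\int d\nu=0$. Thus

$$
\sum_Pw_P\,(G_{\beta t_P}*\nu)(\mu_P)<0\quad\text{for all }a,b.\tag{A.2}
$$

For $\tau\ge0$, define

$$
H(x,\tau)=(G_{\beta/27+2\tau/\pi^2}*\nu)(x/\pi)=\sum_{k\ge1}c_ke^{-k^2\tau}\cos kx.
$$

The coefficients $c_k$ have Gaussian decay, and $H_\tau=H_{xx}$. The region (A.1) corresponds to

$$
|x|\le L=8\pi/15,\qquad 0\le\tau\le T=\pi^2\beta/432,
$$

and $T>50$. Let $B=\max_x|H(x,T)|$. If $B=0$, then all $c_k$ vanish, contrary to (A.2). So $B>0$.

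By the maximum principle, $|H|\le B$ for $\tau\ge T$. Apply (A.2) to the cuts of Section A.1. The two triangles contribute equally because $H$ is even, which gives $(q/2)H(x,\tau)<(1-q/2)B$. Hence

$$
H(x,\tau)\le21B\qquad(|x|\le L,\ 0\le\tau\le T).\tag{A.3}
$$

We next turn this one-sided bound into a two-sided one. Let $\alpha=15/16$, so that $\alpha L=\pi/2$, and put

$$
\Psi(\tau)=\int_{-L}^LH(x,\tau)\cos\alpha x\,dx.
$$

Two integrations by parts give $\Psi'+\alpha^2\Psi=2\alpha H(L,\tau)$. By (A.3), the function $\Phi=42B/\alpha-\Psi$ satisfies $\Phi\ge0$ and $\Phi'+\alpha^2\Phi\ge0$ on $[0,T]$. Since $\Phi(T)\le44B/\alpha<47B$, it follows that

$$
|\Psi(\tau)|\le47B\,e^{\alpha^2(T-\tau)}\tag{A.4}
$$

on $[0,T]$. For $\tau\ge T$, Parseval's identity and the Cauchy–Schwarz inequality give $|\Psi(\tau)|\le2\pi Be^{T-\tau}$, so (A.4) holds there too. Therefore

$$
\|\Psi\|_{L^2(0,\infty)}\le36B\,e^{\alpha^2T}.\tag{A.5}
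$$

Termwise integration gives

$$
\Psi(\tau)=\sum_{k\ge1}c_km_ke^{-k^2\tau},\qquad m_k=\frac{2\alpha\cos kL}{\alpha^2-k^2}.
$$

Since $kL$ is a multiple of $\pi/15$, we have $|\cos kL|\ge\sin(\pi/30)>0.1$. Thus $|m_1|\ge1$ and $|m_k|\ge1/(6k^2)$.

We use the Müntz distance formula [17, Section 4.2]. For distinct positive $\lambda_j$, the distance in $L^2(0,\infty)$ from $e^{-\lambda_k\tau}$ to the closed span of the other exponentials is

$$
(2\lambda_k)^{-1/2}\prod_{j\ne k}\frac{|\lambda_j-\lambda_k|}{\lambda_j+\lambda_k}.
$$

For $\lambda_j=j^2$, the product formulas for $\sin$ and $\sinh$ reduce this to $\pi/(\sqrt2\sinh\pi k)$. Together with (A.5), this yields $|c_km_k|\le9Be^{\pi k+\alpha^2T}$. Consequently,

$$
B\le\sum_{k\ge1}|c_k|e^{-k^2T}
\le9Be^{-(1-\alpha^2)T}\Big(e^\pi+6\sum_{k\ge2}k^2e^{\pi k-(k^2-1)T}\Big).
$$

The expression in parentheses is less than $24$, and $(1-\alpha^2)T=31T/256>6$. We obtain $B\le216e^{-6}B<B$, a contradiction. ∎

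### A.3 Passing to a general density

Choose $n$ close to a coordinate axis, with no zero coordinate and with $\sum n_i^4\ge0.9$. Then $\beta\ge2250$. Choose the cuts by Lemma 1, then choose $\Delta$ small using (2.2), and finally choose $\theta$ small as in Section 2.1. This produces a periodic set $\mathcal Y$ whose nearest-neighbor tiling satisfies $F_{\mathcal T}\ge e^{-\epsilon}$ everywhere.

The partition generated by $h\mathcal Y\cap Q$ has $O(h^{-d})$ cells, each of diameter $O(h)$. It agrees with $h\mathcal T$ outside a boundary layer of width $O(h)$. For $\eta>0$, let

$$
S_\eta=\{x\in Q:\ f(x)\ge\eta,\ \mathrm{dist}(x,\partial Q)\ge\eta\}.
$$

Fix $R$. On the cells within distance $Rh$ of a point $x\in S_\eta$, the ratio $f/f(x)$ tends uniformly to one. Their terms $w_mk_m(x)/f(x)$ therefore differ by $o(1)$ from the corresponding terms of $F_{\mathcal T}(x/h)$. Discarding all other terms and then letting $R\to\infty$ gives

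$$
\liminf_{h\to0}\ \inf_{S_\eta}\tilde f/f\ge e^{-\epsilon}.
$$

So $S_\eta$ contributes at most $\epsilon+o(1)$ to the relative entropy.

Elsewhere we use $\tilde f\ge w_mk_m$ on $U_m$. This gives

$$
\ln\frac{f(x)}{\tilde f(x)}\le\ln\frac{Ch^d}{w_m}+\sum_i\frac{(x_i-\mu_{m,i})^2}{2\gamma^2\sigma_{m,i}^2},
$$

where $C$ is independent of $h,\eta$ and is large enough to make the first term nonnegative. Integrate the right side against $f$ over all cells meeting $Q\setminus S_\eta$, and let $W$ be their total probability. By Jensen's inequality and the bound on the number of cells, the result is at most

$$
W\ln(C'/W)+Wd/(2\gamma^2).
$$

Uniform continuity of $f$ gives $\limsup_{h\to0}W=O(\eta)$. Letting $\eta\to0$ proves the stated bound. A diagonal choice of $\epsilon$ and $h$ shows that $\gamma$ suffices. ∎

## B Proof of Proposition 2

In this appendix, positive constants $c,C$ depend on $d,\gamma,K$. A *packing* is a family of compact convex $K$-fat cells of positive volume with disjoint interiors. A cell $U$ has diameter $\ell$, mean $\mu$, and *term* $\phi_U=wk$. These are computed from a weight function with values in $[\frac12,2]$, equal to one unless stated otherwise. The sum of the terms is denoted by $F$.

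Fatness bounds each marginal density of a cell by $C/\ell$, so $c\ell\le\sigma_i\le\ell$. Hence

$$
ce^{-C|x-\mu|^2/\ell^2}\le\phi_U(x)\le Ce^{-c|x-\mu|^2/\ell^2},\qquad|\nabla\ln\phi_U(x)|\le C\frac{|x-\mu|}{\ell^2}.\tag{B.1}
$$

A term is unchanged when $U$ and $x$ are translated or magnified together.

**Lemma 2.** Let $\mathcal T_j$ be packings whose weight functions tend uniformly to one. Let $b_j\ge0$ be constants with $b_j+F_{\mathcal T_j}\to1$ in $L^1_{\rm loc}$. Given $A_j$, call a cell *far* if $\ell+|\mu|>A_j$, *small* if it is not far and $\ell<1/A_j$, and *intermediate* otherwise. Along a subsequence, for suitable $A_j\to\infty$:

1. The intermediate cells converge to a packing $\mathcal T$. The sum of their terms and the indicator of their union converge in $L^1_{\rm loc}$ to those of $\mathcal T$.
2. The sum of $b_j$ and the far terms converges locally uniformly to a constant $b\ge0$.
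3. The sum of the small terms and the indicator of the union of the small cells have the same distributional limit $\omega$, with $0\le\omega\le1$.

In particular, $b+F_{\mathcal T}+\omega=1$ almost everywhere.

*Proof.* For each integer $A$, boundedly many cells have $\ell\ge1/A$ and $\ell+|\mu|\le A$. Blaschke's selection theorem and a diagonal argument give $\mathcal T$, and Fatou's lemma gives $F_{\mathcal T}\le1$ almost everywhere. Assertion 1 follows if $A_j$ grows slowly enough.

Fix a bounded set. If a far cell has $\ell\ge(\ell+|\mu|)^{2/3}$, then $|\nabla\ln\phi_U|=O(A_j^{-1/3})$ on that set. The sum of $b_j$ and these terms has bounded integral, so it converges to a constant along a subsequence. Every other far cell has $\ell\le C|\mu|^{2/3}$, and on the set

$$
\phi_U\le C(\ell/|\mu|)^{d+3}\le C|U|\,|\mu|^{-d-1}.
$$

These terms sum to $O(1/A_j)$ because the cells have disjoint interiors. This proves assertion 2.

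For a smooth compactly supported test function, replacing a small term by the weighted indicator of its cell changes the integral by $O(\ell\,|U|(1+|\mu|)^{-d-1})$. The total change is $O(1/A_j)$. Weak compactness of the indicators gives assertion 3. ∎

**Step 1: an exact identity.** Suppose that the proposition fails. For each $j\ge2$, some $f$ then has arbitrarily fine admissible partitions with $\|f-\tilde f\|_1<1/j$.

Choose finitely many disjoint balls $B$, of total probability at least $1/2$, such that $2B\subset Q$ and $f$ is within a factor $1+1/j$ of a constant $a_B>0$ on $2B$. Take the partition so fine that, for each $B$, its diameter is at most $1/j$ times the radius of $B$, and the terms of cells not contained in $2B$ put mass at most $a_B|B|/j$ on $B$.

On one of these balls, $\int_B|f-\tilde f|\le(2/j)\int_Bf$. Keep the cells contained in $2B$, with weight function $f/a_B$. The mean of $|F-1|$ on $B$ is then $O(1/j)$. By the Hardy–Littlewood maximal inequality, there is a point $x\in\frac12B$ such that the mean is $O(1/j)$ on every ball in $B$ centered at $x$. Move $x$ to the origin and magnify its cell to diameter one. Lemma 2 applies with $b_j=0$, and its limit packing is nonempty.

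By (B.1), a far cell meeting a fixed ball eventually contributes at least $c$ at the origin. The number of such cells is therefore eventually bounded independently of the ball. Along a subsequence, the union of the far cells converges locally in measure to a finite union $E$ of closed convex sets.

It follows that $\omega$ is the indicator of the complement of $E\cup\bigcup\mathcal T$. Since $F_{\mathcal T}>0$, we must have $\omega=0$. Thus $E$ and $\mathcal T$ cover almost all of space, and

$$
b+F_{\mathcal T}=1\ \text{almost everywhere},\qquad b+F_{\mathcal T}\le1\ \text{everywhere}.\tag{B.2}
$$

The second statement follows from the first by lower semicontinuity.

**Step 2: the cells do not accumulate.** By (B.1) and (B.2),

$$
\text{for each }z\text{ and }A,\text{ only finitely many cells have }|\mu-z|\le A\ell.\tag{B.3}
$$

Suppose that infinitely many cells meet a bounded set. Then there are distinct cells $W_j$ whose diameters tend to zero and whose means tend to a point $z$, with $r_j=|\mu(W_j)-z|>0$. Magnify about $z$ by $1/r_j$ and apply Lemma 2 with $b_j=b$. Denote the new constant and function by $b'$ and $\omega'$.

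By (B.3) the new limit packing is empty, so $b'+\omega'=1$. Each fixed cell $U$ is eventually far, and hence $b'\ge\phi_U(z)>0$.

Again by (B.3), the far cells meeting a fixed ball about $z$ are eventually just the finitely many cells containing $z$. Under magnification, these and the convex pieces of $E$ converge to cones or disappear. So $\omega'$ is an indicator function. As $\omega'=1-b'<1$, this forces $b'=1$.

The cell $W_j$ is not far, and its magnified mean lies on the unit sphere. At that mean, $b+F_{\mathcal T}\ge1-o(1)+c$, contrary to (B.2). Hence $\mathcal T$ is locally finite.

**Step 3: a narrowest kernel.** For each $j\ge2$ there is a cell $V_j$ such that

$$
\sigma_1(U)\ge(1-1/j)\,\sigma_1(V_j)\quad\text{whenever}\quad|\mu(U)-\mu(V_j)|\le j\,\sigma_1(V_j).
$$

Otherwise, repeatedly moving to a violating cell would give infinitely many cells with convergent means, contrary to Step 2.

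Center at $\mu(V_j)$, magnify by $1/\sigma_1(V_j)$, and apply Lemma 2 once more. Small cells eventually avoid every bounded set, so $\omega=0$. We obtain a packing satisfying (B.2) in which every cell has $\sigma_1\ge1$, and one cell has $\mu=0$ and $\sigma_1=1$.

**Step 4: contradiction.** For this packing, $F(0)<\infty$ and the estimates for far terms show that the series $F$ converges locally uniformly. Hence $F\equiv1-b$.

Adding $iy$ to $x_1$ multiplies the modulus of each term by at most $e^{y^2/2\gamma^2}$. The restriction of $F$ to the first axis therefore extends to an entire function, which is constant. Evaluating it at $iy$ gives

$$
(1-b)e^{-y^2/2\gamma^2}=\sum_U\phi_U(0)\exp\Big(-\frac{y^2(1-\sigma_1^{-2})}{2\gamma^2}+\frac{iy\mu_1}{\gamma^2\sigma_1^2}\Big).
$$

Average over $0\le y\le Y$ and let $Y\to\infty$. The left side tends to zero. By dominated convergence, the right side tends to the sum of $\phi_U(0)$ over the cells with $\sigma_1=1$ and $\mu_1=0$. That sum is positive. ∎

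## C Proof of Proposition 3

Let $u(x)$ be the distance from $x$ to the nearest generator. At $\gamma=1$, a kernel preserves the mean squared distance to its own generator, but some of its mass lands closer to another one. The model thus underestimates the mean of $u^2$. We normalize this observation so that it applies to cells of very different sizes.

Here $c,C$ depend only on $d$. Fix a Lipschitz function $0\le\chi\le1$, compactly supported in $\{x\in\operatorname{int}Q:f(x)>0\}$, with $\int\chi f\ge1/2$. For $0<\lambda\le1/4$, put

$$
\rho_\lambda(x)=\max_{y\in Q}\,\big[u(y)-\lambda|x-y|\big].
$$

This function is $\lambda$-Lipschitz. Write $r=\rho_{1/4}$ and $\rho=\rho_\kappa$, where $\kappa\le1/40$ will be chosen below. On $Q$ we have $u\le r\le\rho\le\mathrm{Diam}$. On the closure of a cell $U$ we have $r\ge\frac12\sup_Uu>0$. Terms $o(1)$ refer to $\mathrm{Diam}\to0$ with $f,\chi,\kappa$ fixed.

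**Step 1: two covering estimates.** Put $S=\int\chi f\,r^2/\rho^2$ and $\Gamma=\{x\in Q:u\ge r/4\}$. We claim that

$$
S\ge c\kappa^d-o(1),\qquad\int_\Gamma\chi f\,r^2/\rho^2\ge cS-o(1).\tag{C.1}
$$

A point $y$ attaining the maximum in $\rho_\lambda(x)$ satisfies $\rho_\lambda(y)=u(y)$ and $|x-y|<u(y)/\lambda$. By Vitali's covering lemma there are such points $y_l$, with $u_l=u(y_l)$, for which the balls $B(y_l,u_l/\lambda)$ are disjoint and the balls $B_l=B(y_l,5u_l/\lambda)$ cover $Q$.

The balls $B_l'=B(y_l,u_l/2)$ are disjoint, and $|B_l'|=(\lambda/10)^d|B_l|$. On $B_l'$ we have $u\ge u_l/2\ge\rho_\lambda/4$. For fine partitions, those $B_l$ that meet the support of $\chi$ lie in $Q$, and $\chi f$ oscillates by $o(1)$ on each.

With $\lambda=\kappa$, we have $r/\rho\ge1/4$ on $B_l'$. Comparing the integrals of $\chi f$ over $B_l$ and $B_l'$ gives the first estimate.

With $\lambda=1/4$, we have $B_l'\subset\Gamma$. On $B_l$, we have $r\le6u_l$ and $|\rho-\rho(y_l)|\le20\kappa u_l\le\rho(y_l)/2$. Hence $\sup_{B_l}r/\rho\le C\inf_{B_l'}r/\rho$, and the same comparison gives the second estimate.

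**Step 2: a single cell.** Define $g=u^2/\rho^2$ on $Q$ and $g=0$ elsewhere, so that $0\le g\le1$. Assume $\gamma^2\le1+\sqrt\kappa$.

Consider a cell $U$ whose generator $y$ has $\chi(y)>0$. Write $r_0=r(y)$ and $\rho_0=\rho(y)$. On $U$,

$$
u\le2r_0,\qquad|r-r_0|\le r_0/2,\qquad|\rho-\rho_0|\le2\kappa\rho_0.\tag{C.2}
$$

Let $X$ follow $f$ conditioned on $U$, let $Z$ follow the kernel of $U$, and put $V=\sum_i\sigma_i^2\le4r_0^2$. Then

$$
\mathbb E|Z-y|^2=\mathbb E|X-y|^2+(\gamma^2-1)V\le Cr_0^2.
$$

Since $u(X)=|X-y|$, (C.2) gives

$$
\rho_0^2\,\mathbb Eg(X)\ge\mathbb E|X-y|^2-C\kappa r_0^2.
$$

For $Z\in Q$, both $u(Z)\le|Z-y|$ and $u(Z)\le r_0+|Z-y|/4$ hold. Therefore

$$
u(Z)^2\,\mathbf 1_Q(Z)\le|Z-y|^2-12r_0^2\,\mathbf 1\{|Z-y|\ge4r_0\}.
$$

Moreover, $\rho(Z)\ge(1-\sqrt\kappa)\rho_0$ unless $|Z-y|>\rho_0/\sqrt\kappa$. The latter event has probability at most $C\kappa r_0^2/\rho_0^2$, and on it we use $g\le1$. Combining these estimates,

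$$
\rho_0^2\big[\mathbb Eg(X)-\mathbb Eg(Z)\big]\ge(1-\gamma^2)V+12r_0^2\,\mathrm{Prob}\{|Z-y|\ge4r_0\}-C\sqrt\kappa\,r_0^2.\tag{C.3}
$$

Suppose that $U$ meets $\Gamma$. Its diameter is then at least $r_0/8$. For fine partitions, $f$ varies by at most a factor of two on $U$. The two copies of $U$ shrunk by a factor of four toward the ends of a diameter each have conditional probability at least $4^{-d}/2$, and are at least half a diameter apart. Hence $V\ge cr_0^2$.

If $\gamma\le1/2$, the first term in (C.3) is at least $cr_0^2$. If $\gamma>1/2$, some coordinate of $Z$ has standard deviation at least $cr_0$, so the second term is at least $cr_0^2$. In all cases,

$$
\mathbb Eg(X)-\mathbb Eg(Z)\ge\big(c\,\mathbf 1\{U\cap\Gamma\ne\emptyset\}-C\sqrt\kappa\big)\,r_0^2/\rho_0^2.\tag{C.4}
$$

**Step 3: summation.** Multiply (C.4) by the probability of the cell and by $\chi(y)$, and sum over cells. Replacing $\chi(y)$ by $\chi(X)$ or $\chi(Z)$ costs $o(1)$ in total. By (C.1) and (C.2),

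$$
\|f-\tilde f\|_1\ge\int\chi g\,(f-\tilde f)\ge(c-C\sqrt\kappa)S-o(1).
$$

Choose $\kappa$, depending only on $d$, so that $C\sqrt\kappa\le c/2$. By (C.1), the lower limit of the right side is at least a positive constant depending only on $d$. Take $\delta_d$ to be the smaller of this constant and $\sqrt{1+\sqrt\kappa}-1$. ∎
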